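# Counting the modes of a Gaussian mixture with Pascal's triangle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the theorem of Carreira-Perpiñán and Williams that a mixture of $M$ Gaussians on the line, with arbitrary weights, means and variances, has no more than $M$ modes. We give a short, self-contained proof. Pascal's rule and a comparison of neighbouring entries show that a positive combination of $M$ shifted rows of Pascal's triangle has at most $M$ peaks. One pointwise limit then gives the theorem. The proof needs no result on Gaussian blurring or total positivity, and the density is never differentiated or integrated. We also compare it with earlier arguments from scale-space theory, statistics and the theory of sparse polynomials.

**Keywords:** Gaussian mixtures, number of modes, binomial coefficients, discrete scale space.

## 1 Introduction

We give an elementary proof that a one-dimensional Gaussian mixture has no more modes than components. This is the main theorem of Carreira-Perpiñán and Williams (2003a, theorem 2.3). They build the mixture by alternately inserting a delta function and blurring, and they leave the hard step, that blurring creates no maxima, to scale-space theory. We keep their plan but first replace each Gaussian by a row of Pascal's triangle. A delta function then becomes a single nonzero entry, blurring becomes the addition of neighbouring entries, and the hard step reduces to asking which of two numbers is larger.

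Section 2 states the theorem and contains the whole proof. Section 3 discusses earlier approaches and the ideas we take from them.

## 2 The theorem

Consider a mixture of $M\ge1$ Gaussians on $\mathbb R$ with proportions $\pi_m>0$, means $\mu_m$ and variances $\sigma_m^2>0$. Putting $w_m=\pi_m(2\pi\sigma_m^2)^{-1/2}$ and $s_m=2\sigma_m^2$, its density is

$$p(x)=\sum_{m=1}^M w_m\,e^{-(x-\mu_m)^2/s_m},\qquad w_m>0,\quad s_m>0. \tag{1}$$

A *mode* is any local maximum of $p$. We do not assume that modes are strict or nondegenerate, nor that the means or variances are distinct.

**Theorem 2.1** (Carreira-Perpiñán and Williams, 2003a). *Every function of the form (1) has at most $M$ modes.*

### 2.1 Sharpness of the statement

The bound is attained. With equal weights, unit variances and means far enough apart, $p(\mu_m)>p(\mu_m\pm1)$ for every $m$, so there is a mode near each mean. The restriction to one dimension is also necessary: Duistermaat found a mixture of three isotropic Gaussians of equal variance in the plane that has four modes (see Carreira-Perpiñán and Williams, 2003b).

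### 2.2 The bound holds for rows of Pascal's triangle

Call an integer $j$ a *peak* of a sequence $f:\mathbb Z\to\mathbb R$ if

$$f(j-1)<f(j)\ge f(j+1).$$

Note that two peaks are never adjacent. As usual, $\binom ni=0$ unless $0\le i\le n$.

The idea is to move all the rows up the triangle together. Each peak can be followed upwards, and it can be lost only when a row reaches the apex and is removed.

**Theorem 2.2.** *For real $c_m>0$ and integers $n_m\ge0$ and $k_m$, the sequence*

$$f(j)=\sum_{m=1}^M c_m\binom{n_m}{j-k_m} \tag{2}$$

*has at most $M$ peaks.*

*Proof.* We use induction on $M+\sum_m n_m$. If $M=0$ then $f=0$, which has no peak.

*Case 1: some $n_m=0$.* That term vanishes except at $j=k_m$. Let $g$ be the sum of the other terms. Then $g\le f$, with equality away from $k_m$, so every peak of $f$ other than $k_m$ is a peak of $g$. By induction $g$ has at most $M-1$ peaks, so $f$ has at most $M$.

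*Case 2: every $n_m\ge1$.* Let $g$ be the sum (2) with every $n_m$ lowered by one. Pascal's rule gives $f(j)=g(j-1)+g(j)$. Hence a peak $j$ of $f$ satisfies

$$g(j-2)<g(j)\qquad\text{and}\qquad g(j-1)\ge g(j+1).$$

If $g(j-1)\ge g(j)$, the first inequality makes $j-1$ a peak of $g$. If $g(j-1)<g(j)$, the second makes $j$ a peak of $g$. The pairs $\{j-1,j\}$ belonging to different peaks of $f$ are disjoint. So $f$ has no more peaks than $g$, which by induction has at most $M$. □

### 2.3 The bound passes to Gaussian mixtures

We use de Moivre's classical limit (Feller, 1968, chapter VII): if $n$ and $i$ are integers with $n\to\infty$ and $i^2/n\to t<\infty$, then

$$B_n(i)\stackrel{\text{def}}{=}\binom{2n}{n+i}\Big/\binom{2n}{n}\longrightarrow e^{-t}. \tag{3}$$

To check it, take $i\ge0$ by symmetry. Eventually $i<n$, and then $B_n(i)=\prod_{r=1}^{i}\bigl(1-\frac{i}{n+r}\bigr)$ lies between $(1-i/n)^i$ and $(1+i/n)^{-i}$. Both bounds tend to $e^{-t}$.

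*Proof of theorem 2.1.* For each integer $N\ge1$, the sequence

$$f_N(j)=\sum_{m=1}^M w_m\,B_{\lceil s_mN^2\rceil}\bigl(j-\lfloor N\mu_m\rfloor\bigr)$$

has the form (2). By (3), $f_N(\lfloor Nx\rfloor)\to p(x)$ for every real $x$ as $N\to\infty$.

Suppose that $p$ has $M+1$ distinct modes $x_0,\dots,x_M$. Being analytic and nonconstant, $p$ is not constant on any interval. We can therefore enclose the modes in disjoint intervals $[a_r,b_r]$ with

$$p(a_r)<p(x_r)>p(b_r),\qquad r=0,\dots,M.$$

These are finitely many strict inequalities, so for large $N$

$$f_N(\lfloor Na_r\rfloor)<f_N(\lfloor Nx_r\rfloor)>f_N(\lfloor Nb_r\rfloor),\qquad r=0,\dots,M.$$

Among the integers from $\lfloor Na_r\rfloor$ to $\lfloor Nb_r\rfloor$, take the leftmost at which $f_N$ is largest. It is not an endpoint, so it is a peak of $f_N$ and lies in $(Na_r,Nb_r)$. This gives $M+1$ distinct peaks, contradicting theorem 2.2. □

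Outside $[\min_m\mu_m,\max_m\mu_m]$ all terms of (1) are strictly monotone in the same direction, so the modes lie in that interval. Thus we recover the whole one-dimensional case of conjecture 2.1 of Carreira-Perpiñán and Williams (2003a). Their corollary also follows.

**Corollary 2.3.** *For a mixture of $M$ Gaussians in $\mathbb R^D$ with arbitrary positive definite covariances, each one-dimensional marginal or conditional density has at most $M$ modes.*

*Proof.* Projecting a Gaussian density onto a line, or restricting it to one, gives a positive multiple of a univariate Gaussian density. Hence these densities have the form (1). □

## 3 Other approaches to proving the theorem

We now compare the proof with related work in several fields. Section 2 does not depend on any of the results mentioned here.

### 3.1 Scale-space theory

Carreira-Perpiñán and Williams (2003a) subtract the smallest variance from all components, remove the resulting delta function and apply induction. They then invoke the theorem that Gaussian blurring on the line creates no maxima (Babaud et al., 1986; Yuille and Poggio, 1986). A self-contained version of their argument must prove that theorem, and must do so for initial data containing delta functions.

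The two cases of theorem 2.2 are the discrete forms of their two operations, and the idea of alternating them is theirs. The principle behind case 2, that averaging neighbours does not increase the number of extrema, is also well known. It is a starting point of the discrete scale-space theory of Lindeberg (1990).

### 3.2 Sign changes and total positivity

Silverman (1981) treated equal variances through the total positivity of the Gaussian kernel. Kalai et al. (2010) showed that a nonzero linear combination of $M$ Gaussians with distinct variances has at most $2M-2$ zeros. They insert narrow components one at a time and use a theorem on the zeros of solutions of the heat equation.

Two recent papers prove the corresponding bound on sign changes from first principles. Zhang and Zhang (2026, appendix B) approximate the Gaussian kernel by convolutions of one-sided exponentials. Nguyen et al. (2026, appendix G) start from Descartes' rule for exponential sums. Both establish a variation-diminishing property of Gaussian convolution and then use it to handle unequal variances. To count modes in this way, one must also adapt the argument to $p'$.

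We approximate the whole mixture once and carry out the induction on finitely supported sequences. As a result, no statement about Gaussian convolution is needed.

### 3.3 Rolle's theorem

The shortest earlier route that we know comes from a recent preprint on minimax estimation (arXiv:2612.49006). It bounds the zeros of Gaussian sums with polynomial coefficients by shifting the least variance to zero and applying Rolle's theorem to factors $\partial-c$. Adapted to the present problem, such an argument has the following steps.

1. Merge identical components and group those of least variance.
2. Deconvolve, so that a positive multiple of $p'$ becomes an exponential polynomial plus a Laplace integral.
3. Build a differential operator with double roots that annihilate the exponential polynomial, and with simple roots at the sign changes of the integrand, whose number is bounded by induction.
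4. Differentiate under the integral to obtain a function without zeros, and apply Rolle's theorem once for each factor.
5. Use a different operator when all variances are equal, and convert the count of critical points into a count of modes.

This method gives more than theorem 2.1, since it counts all critical points and allows signed weights. For the theorem itself, section 2 needs less. It has no integral representation, auxiliary operator or count of zeros, and equal variances require no separate treatment. Its induction uses only inequalities among four consecutive entries of a sequence. The price is the limit (3), which is the only property of the Gaussian that we use besides analyticity.

### 3.4 Sparse polynomials

The closest discrete result that we know is due to Avendaño (2009); see also Bihan and El Hilany (2015). To bound the intersections of a sparse plane curve with a line, he showed that the coefficients of $\sum_{m=1}^M c_mz^{k_m}(1+z)^{n_m}$ change sign at most $2M-2$ times. The reason is that multiplying by $1+z$ adds no sign change, while adding a monomial adds at most two. This polynomial is the generating function of (2), and theorem 2.2 runs the same induction with peaks in place of sign changes. Our contribution is the observation that this discrete count, together with de Moivre's limit, is a complete proof of the Gaussian theorem.

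## 4 Conclusion

We have derived the sharp bound on the number of modes of a univariate Gaussian mixture from Pascal's rule and de Moivre's limit, with no genericity assumption. The proof also shows why the bound equals the number of components. In the binomial approximation each peak can be traced upwards to the apex of one of $M$ copies of Pascal's triangle, and no two peaks arrive at the same apex.
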